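# Learning Stratified Logic Programs with Optional Clauses and Literals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intensional learner must choose the clauses and literals of a program while seeing only whether top-level goals succeed. We ask which restrictions on the structure of the examples make this possible in polynomial time. We consider every class of finite ground programs with stratified negation and unrestricted positive loops, where any clause or literal may be made optional. If some Boolean function cannot be expressed in the class, then the class is learnable in polynomial time, by a predictor outside the hypothesis space. Otherwise it is not learnable, assuming local pseudorandom generators of every polynomial stretch. Without any assumption, such a class is learnable from statistical queries exactly when it fails to express some parity function. The two boundaries coincide for definite programs, and negation separates them.

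## 1 Introduction

The system TRACYnot of Bergadano, Gunetti, Nicosia and Ruffo [2] learns normal programs without being given examples of their auxiliary predicates. Its stated cost is |CC|^((n+m)d). Here CC is the set of candidate clauses, n is the number of positive examples, d is their depth, and m counts the examples added for negative literals. Its authors recommend few and simple examples, and suggest that negation may then help more than it hurts. Two questions remain. Which examples are simple enough for polynomial-time learning, however many there are? How does negation change the answer?

We describe a hypothesis space by a program in which N clauses and body literals are *optional*. This covers explicit sets of candidate clauses, and also the optional literals of the Clause Sets used in [2]. Grounding such a program on an example, and evaluating the background predicates, gives an object of the following kind. A failed optional background literal becomes an atom with no clauses.

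**Definition 1** A *shape* G is a finite ground normal program with a goal atom, in which no atom depends on itself through a negative literal. Clauses may be repeated, but the literals of one body are distinct. Every clause and every occurrence of a body literal has a Boolean *switch*. F_G(x) is the value of the goal in the perfect model [1, 17], after deleting everything whose switch is off in x.

**Definition 2** A *labelling* of G replaces each switch by a constant or by a literal over the options t₁, …, t_N. The resulting function of t is a *projection* of G. An *example* over a class 𝒢 of shapes is a labelled member of 𝒢. A target t ∈ {0,1}^N classifies it by the value of this projection. The class is *learnable* if all targets can be PAC-learned, under all distributions, in time polynomial in N, the example size, 1/ε and 1/δ. Any polynomial-time predictor may be output.

**Definition 3** A shape is *k-universal* if every Boolean function of k options is one of its projections. A class is *universal* if it contains a k-universal shape for every k.

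We prove the following for every class of shapes.

1. If the class is not universal, it is learnable. Only poly(N) mistakes are made, whatever the number and size of the examples.
2. If it is universal, it is not learnable, under the pseudorandomness assumption of [9].
3. It is learnable from statistical queries if and only if some parity function is a projection of none of its members. For definite programs this is equivalent to not being universal. With negation it is strictly stronger.

Cohen [5, 6] drew a boundary of learnability among particular syntactic classes of recursive programs. He also studied learning problems whose examples are themselves machines [7]. Dalmau [8] and ten Cate [19] classify propositional learning problems by their connectives. We restrict the dependency graph instead, as Grohe [13] did for constraint satisfaction. We know of no earlier classification of all such restrictions for learning programs with loops and negation.

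The final learner adapts known methods for decision lists [18], nested differences [14] and width-two branching programs [4, 12]. The lower bounds follow [3, 9]. The new ingredient is Theorem 1, which converts every shape that is not k-universal, loops included, into a decision list whose width depends only on k.

Section 2 collects the tools, and section 3 gives examples. Section 4 describes the obstacles to learning. Section 5 presents the procedure UNFOLD, and section 6 analyses it. Section 7 proves the three statements above, and section 8 discusses their limits.

## 2 Review of Programs as Graphs

The nodes of G are its atoms and clauses. There is an arc from the head of each clause to the clause, and an arc from the clause to the atom of each body literal. Thus arcs correspond to switches. Put σ(e) = 0 if e comes from a negative literal, and σ(e) = 1 otherwise. Give a clause the value 1 when its body *fails*. Then all nodes obey one equation:

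val(v) = ⋁_{e=(v,w)} x_e ∧ (val(w) ⊕ σ(e)).

The *default* value is 0 for an atom and 1 for a clause. The perfect model is computed one strongly connected component at a time, by iterating this equation from the defaults. We say *component* for short.

A *path* repeats no node, whereas a *walk* may. Its *parity* is the sum of σ over its arcs, modulo 2. We use the following facts:

- Arcs within a component have σ = 1, so cycles are even.
- No two consecutive arcs have σ = 0.
- A clause has exactly one incoming arc.
- At most two arcs lead from one given node to another.

We also assume that every negated atom heads a clause, since other negative literals are always true.

A *network* is a graph of the same kind with three liberties. Clauses may have several incoming arcs, arcs may share switches, and some nodes may be *terminals*, with a fixed value and no outgoing arcs.

The next notion is a form of justification in the sense of [10].

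**Definition 4** A *certificate* for a setting x gives values to a set S of nodes and chooses *support arcs* within S, all switched on, such that:

- terminals have their fixed values;
- any other node of value 1 has exactly one outgoing support arc;
- every switched-on arc leaving a node of value 0 is a support arc;
- val(v) = val(w) ⊕ σ(e) for every support arc e = (v,w);
- all nodes on a cycle of support arcs have their default values.

Suppose two certificates, possibly for different settings or terminal values, disagree at a node. Follow the support arc of the one that gives the value 1. If this arc is on in both settings, it is a support arc of both, so they disagree at its end too. Continuing in this way never closes a cycle, since both certificates would give the cycle its defaults. We obtain the *difference path*. It stops only at a terminal with two different values, or at an arc that is off in the other setting.

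**Lemma 1** The perfect model has a certificate on all nodes, and every certificate agrees with it.

**Proof:** At a true atom, choose an arc that first made it true. At a failing clause, choose any arc witnessing failure. Along a support cycle with non-default values, the stage at which the values were acquired would decrease forever. For the second claim, a difference path could never stop. □

**Lemma 2** Let U be a rooted network whose nodes are copies of nodes of a rooted network G, with root copying root. Suppose that each copy is either faithful (it has the same outgoing arcs, leading to copies, or the same terminal value) or a *cut* (a terminal with the default value). Suppose also that every walk from the root to a cut, read in G, repeats some node of the component in which it ends. Then the two roots have the same value.

**Proof:** Lift a certificate of G to U, following support arcs from the root. If a cut is reached, its component contains a support cycle on the walk. The repeated node has its default value. Values and defaults both alternate inside a component, so the node copied by the cut has its default too. Hence the lift is a certificate. □

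**Lemma 3** Let Z be a set of nodes of a network, containing the root. For z ∈ Z and η ∈ {0,1}^Z, let f_{z,η}(x) be the value of z when all arcs into Z are redirected to terminals with values η. The value of the root is a Boolean function of the bits f_{z,η}(x), and this function can be computed from the defaults of Z.

**Proof:** Make a copy of the network for each set S ⊆ Z of members already visited, and cut the arcs into S. Lemma 2 applies. The copy (z,S), where z ∈ S, has value f_{z,η}(x). Here η(z′) is the default for z′ ∈ S, and is the value of (z′, S ∪ {z′}) otherwise. Use downward induction on S. □

**Lemma 4** Suppose paths from z have at most ℓ arcs, and no odd path from z ends at a node with Δ or more outgoing arcs. Then the value of z is a DNF of width at most Δ^(ℓ+1), computable in polynomial time for fixed ℓ and Δ.

**Proof:** If z has value 1, restrict a certificate to the nodes reachable from z by support arcs. Its nodes of value 0 are ends of odd paths, and its other nodes have at most one support arc. It therefore constrains at most Δ^(ℓ+1) switches. Enumerate all certificates of this size. □

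**Definition 5** A *list of width w* is a sequence of pairs (T,p). Each T is a conjunction of at most w literals, the last one being empty. Each p is a polynomial over GF(2) of degree at most w. The value of the list is that of the polynomial paired with the first true T. The list is *plain* if its polynomials are constants.

A Boolean function g of c lists of width w has a list of width cw. Order the tuples of pairs lexicographically, and use (T₁ ∧ … ∧ T_c, g(p₁, …, p_c)). This construction preserves plainness.

## 3 Examples

1) Suppose G is definite and every proof of the goal, under every setting, uses clauses with at most d switches in total. Then F_G is a DNF of width d. For fixed d these shapes are learnable, and n disappears from the exponent.

2) Take the clauses g :- not qᵢ, for i ≤ r, and give each qᵢ r unit clauses. The derivations of TRACYnot have at most two steps. Yet every DNF with r terms of width r is a projection. With negation, short derivations do not prevent universality.

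3) Take pᵢ :- pᵢ₊₁ and pᵢ :- not pᵢ₊₁, for i < r, with a fact p_r and goal p₁. Four switches decide whether pᵢ is constant, copies pᵢ₊₁, or negates it. The goal equals the first constant, plus the number of earlier negations modulo 2. This is a list of width 4.

Only 2^poly(k) functions of k options have lists of a given width, so the class in example 3 is not universal. However, every parity function is a projection of one of its members.

## 4 Obstacles to Learning

Fix k ≥ 2. From now on, *bounded* means bounded by a function of k, and polynomial time refers to fixed k. We use the constants

L = 3k+3, D = L³, Λ = (D+1)(L+1), M = L² + L + (D+1)²,

h = M + Λ, β = (k+2)M(h+1), Δ = 2^(k+3)β, K = 3(2^(k+1) + L).

### 4.1 Sides, thetas and twists

**Definition 6** A path is *long* if it has L arcs. A node is *wide* if it has at least Δ outgoing arcs.

- A *side* at c is a long path from c, or an odd path of at most β arcs from c to a wide node.
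- A *theta* from c to d consists of k distinct paths of equal parity from c to d, disjoint except at their ends.
- A *twist* consists of two such paths of opposite parity.

The paths of a theta or twist are its *branches*.

**Lemma 5** Let Π be a path from the goal with K pieces attached. Each piece is a side starting on Π, or a theta or twist with one branch on Π. Suppose the pieces are otherwise disjoint from Π and from each other, and their branches on Π share no arc. Then either G is k-universal, or some piece is a twist and the parity of k options is a projection.

**Proof:** At least 2^(k+1) + L pieces have the same kind. We switch on the arcs of the paths in use, except where stated, and switch off all others.

*Twists.* Label the first arcs of the two branches by an option and its negation. The value passed along Π is changed by that option, up to a constant. Then k twists give parity.

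*Thetas.* Discard the last L. Choose 2^k others whose starting points c₁, c₂, … have equal parity from the goal. Labelling the first arcs of the branches gives

val(cᵢ) = Cᵢ ∧ val(cᵢ₊₁),

where Cᵢ is any disjunction of k literals. After the last chosen theta, Π can be broken so as to supply the constant 1 in this equation. We obtain every CNF on k options, up to one fixed negation.

*Sides.* Choose 2^k sides whose starting points have equal parity from the goal, and end Π at the last such point. Up to a fixed negation, the goal is the disjunction of the contributions of these sides. It suffices to make each contribute an arbitrary conjunction of k literals.

For a long side, if the first switch off is the i-th, the contribution is the parity bᵢ of the preceding arcs. No three consecutive bᵢ are equal. So there are k positions with bᵢ = 0 and a later one with bᵢ = 1. Put the literals on the former and switch off the latter.

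Now take an odd side from c to a wide node a. Suppose a has at least L(2^k+1) successors on Π after c. They start 2^k disjoint long sides at a. The preceding argument then applies to the path from the goal through c to a.

Otherwise, our choice of Δ leaves k successors of a that lie either on Π no later than c, or outside Π and the chosen sides. We may choose different successors for different sides. Each of these k arcs can be made to contribute exactly its switch:

- An arc back to Π closes a cycle, so it has σ = 1. It ends at an atom, since clauses have only one incoming arc. By Lemma 2, applied to the arcs in use, it may be redirected to a cut of value 0.
- An arc with σ = 1 to an outside node finds the value 0 there.
- An arc with σ = 0 ends at an outside atom. Make this atom true by switching on one of its clauses, with an empty body.

Thus a computes any disjunction of k literals, and the odd path negates it. □

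### 4.2 Obstacles that cannot be reached

In the presence of loops, it is not enough to find many pieces somewhere in G. Consider the clauses pᵢ :- pᵢ₊₁ and pᵢ :- pᵢ₋₁, with a goal that calls p₁ and p_r. Two long paths leave almost every pᵢ. However, any path from the goal to pᵢ has already used up one of them. Which pieces remain available depends on the route taken, and in general there can be exponentially many routes.

The procedure below represents the routes as a sequence of independent choices, each among boundedly many short paths. It examines only those pieces that some route avoids.

## 5 UNFOLD

**Definition 7** A *context* consists of a set of *marked* nodes and a sequence of *blocks*. A block has an entry, an exit, and a set of paths between them, called *crossings*. The nodes on its crossings form its *trunk*. Trunk nodes other than the entry and exit are *inner*.

A node is *fresh* if it is unmarked and lies in no trunk. A set of nodes is *admissible* if it contains no marked node and every block has a crossing that avoids it. A path is fresh, or admissible, if this holds for its nodes after the first. Fresh walks are defined likewise.

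An admissible set contains only fresh and inner nodes. The current node u of the procedure will always be marked, or be the exit of the last block.

**Definition 8** A *gadget* at u consists of a path from u to a node c, possibly with no arcs, followed by either:

- a long path from c and a side at c (a *fork*); or
- a theta from c to a node d, and a long path from d.

These parts meet only at the stated endpoints. The gadget has at most β nodes, and those other than u form an admissible set. In *strict mode*, a twist may take the place of the theta.

**Lemma 6** Suppose u starts a fresh path q₀, …, q_M and has no gadget. Then some u′ = q_s, with 1 ≤ s ≤ L², has these properties.

(a) A fresh path from u that contains u′ at most as its last node has at most D arcs. It avoids the *tail* q_{s+1}, …, q_{s+L}.

(b) The fresh paths from u to u′ cover at most τ nodes, for a bounded τ.

(c) In strict mode, these paths all have the same parity.

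**Proof:** Let Q′ = {q₀, …, q_{L²+L}}. Take i < L² and a fresh path R from qᵢ with no intermediate node in Q′. It has at most L arcs, since otherwise it forms a fork with qᵢ, …, q_{i+L}.

Suppose R ends at q_j ∈ Q′ with j > i+L. Since M−j ≥ L², some node of R among q_j, …, q_M is followed there by L nodes outside R. Following R to that node, and then the original path, again gives a fork. Hence j ≤ i+L.

Put W = {q_{L²}, …, q_{L²+L}}. Until a fresh path from u meets W, it visits Q′ at least once in every L steps, and each visit raises the index by at most L. This part of the path therefore has at most D arcs. If it reaches W, it has at least L.

Two such paths to W sharing only u would give a fork. By Menger's theorem, one node u′ ≠ u lies on all of them. It is some q_s with s ≤ L². Each tail node belongs to W or reaches W without using u′. This proves (a).

For (b), we use the sunflower lemma [11]. It says that a sufficiently large family of sets of bounded size contains many sets whose pairwise intersections all equal one set X. Only boundedly many paths have a given node set. So, if there were too many paths, k of them would have distinct node sets forming a sunflower. We could also require them to visit X in the same order, with equal lengths and parities between consecutive visits. Some corresponding segments have intermediate nodes, and these segments form a theta. The rest of one path, with the tail, completes a gadget.

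For (c), let A and A′ have different parities. Divide A′ at its nodes on A. Some segment, from c to d, differs in parity from the part of A between c and d. If d preceded c on A, there would be an odd cycle. So the two parts form a twist, which A and the tail complete to a gadget. □

The following procedure builds a network U. Each call returns a copy of its argument u. Certain copies are designated as *hubs*.

```
UNFOLD(C, u):
  if u starts no fresh path with M arcs then          (end step)
      build the end network of u and return its root
  else if there is a gadget H at u then               (gadget step)
      C' ← C with all nodes of H marked
      for each node y of H do hub(y) ← UNFOLD(C', y)
      return hub(u)
  else                                                (block step)
      take u' from Lemma 6
      C' ← C plus the block of all fresh paths from u to u'
      build the block network of u,
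          using UNFOLD(C', u') as its copy of u'
      return its copy of u
```

Initially there are no blocks and only the goal is marked. Its hub is the node returned by the first call. In both networks, an arc to a marked node y leads to the most recent hub(y) on the current branch of the recursion. Other arcs are treated as follows, in the context C.

**Block network.** The *core* consists of the nodes on fresh walks from u to u′ that meet u′ only at the end. Each core node has one copy, regarded as a path with no arcs. The remaining copies are admissible paths P starting in the core, each copying its last node. For an arc e leaving a copy P other than u′, apply the first rule that fits:

1. If e ends at a core node other than u, go to its copy.
2. If Pe is not an admissible path, go to a cut.
3. Go to Pe.

**End network.** For each node z, choose a maximal family of admissible odd paths from z to wide nodes, of at most β arcs each and disjoint except at z. Let X_z be their nodes other than z.

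A copy is a triple (i,j,P), copying the last node of P. Here i counts the arcs walked since u, and j counts those walked inside the current component. The root is (0,0,u). The copies whose path has no arcs are hubs.

Let P start at z, let e be the next arc, with end y, and let i′, j′ be the updated counters. Apply the first rule that fits:

1. If Pe is not an admissible path, or j′ > h, go to a cut.
2. If y ∈ X_z, go to the hub (i′,j′,y).
3. Go to (i′,j′,Pe).

## 6 Soundness and Size of UNFOLD

We assume that G is not k-universal. In strict mode we also assume that G is definite, or that the parity of k options is not a projection. A definite shape has no twist, because it is bipartite and σ is always 1. In either mode, therefore, Lemma 5 excludes K attached pieces of the kinds in use.

The first lemma shows that a return to an old block leads to a dead end.

**Lemma 7**

(a) No fresh walk from an inner node reaches a node that starts a fresh path with (D+1)² arcs. Walks with no arcs are included.

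(b) In a block step, consider a walk from u whose later nodes are fresh or inner, and which contains u′ at most as its last node. It avoids the tail, and never returns to the core after leaving it.

(c) A path that starts at an inner node, and whose whole node set is admissible, has fewer than Λ nodes.

**Proof:** (a) Let the inner node belong to a block with entry v and exit v′. In the context that created this block, the node reached is the end of a fresh path P from v that avoids v′. By Lemma 6, P has at most D+1 nodes. They divide a fresh path from its end into at most D+1 segments, each starting on P and otherwise avoiding it. Each segment extends a prefix of P, so it has at most D+1 nodes.

(b) The node u′ and all tail nodes start fresh paths with (D+1)² arcs. Every core node reaches u′ by a fresh walk. By (a), no core or tail node can follow an inner node. For fresh walks, the claim follows from Lemma 6(a) and the definition of the core.

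(c) Suppose the path R has at least Λ nodes and starts in the block B. Take a crossing A of B avoiding R, and a crossing A′ through the start of R. The nodes of A′ divide R into at most D+1 segments. So some long subpath R′ meets A′ only at its start.

Let c be the last node of A′ before R′ that lies on A. Follow A to c, then A′ to R′, then R′. This path was admissible when B was created, and by (b) it avoids the tail of B. Together with the rest of A and the tail, it contains a fork. But there was no gadget at the entry of B. □

It follows that a path from u through non-terminal copies of a block network projects to an admissible path of at most D+Λ arcs. In an end step, admissible paths from u have at most h arcs.

**Lemma 8** The root of U computes F_G. Moreover, the counter i never exceeds M(h+1).

**Proof:** A copy built in a context C can be reached only after passing through the network of every block of C. By Lemma 7(b), the walk then contains a crossing of each of these blocks. We check the condition of Lemma 2.

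Suppose a cut occurs because Pe is not an admissible path. If Pe repeats its last node, we are done. Otherwise its nodes after the first meet every crossing of some block B. One of them, q, lies on the crossing already walked, so q is repeated. Since P was admissible, the end of e lies in the trunk of B. It reaches the exit of B, from which the walk goes on to q and to the end of e. Thus q lies in the required component.

Now consider a walk from u in an end network. Every inner node reaches u, so the inner nodes on this walk lie in the component of u. The part outside that component belongs to a fresh walk starting at u or at an inner node. Fresh paths from such nodes have fewer than M arcs, by the test for an end step and Lemma 7(a). Deleting cycles shows that the walk meets at most M components. This bounds i.

Finally, suppose j′ > h and no node of the current component has been repeated since the root. If this is the component of u, the walk from u avoids the crossings already walked. It is then an admissible path with more than h arcs, which is impossible. In any other component, deleting earlier cycles gives a fresh path with more than M arcs from u or from an inner node. This is also impossible. □

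**Lemma 9** U has boundedly many hubs and is built in polynomial time.

**Proof:** Follow one branch of the recursion. If it continues from a gadget step at u to the call for y, fix a path from u to y in the gadget. Call it the *spine*. Unless the next step is an end step, Lemma 7(a) shows that the spine was fresh when the gadget was chosen. These fresh spines, together with any choice of one crossing per block, form a path Π from the goal.

We need a selection argument. Take disjoint sets of at most β nodes. Each contains inner nodes of at most β blocks, and each trunk meets at most τ of the sets. So we can select a fraction 1/(βτ+1) of them, no two containing inner nodes of the same block. If each selected set is admissible, the crossings can be chosen to avoid all of them at once.

Apply this to the gadgets with fresh spines, omitting their first nodes. Each is admissible for the earlier blocks. Marking keeps it away from the other spines and later crossings, except where its own spine joins them. Each selected gadget supplies a piece attached to Π:

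- If y lies on the initial path, the gadget contains a long side at y.
- If y lies beyond c on one arm of a fork, the other arm is a side at c.
- If y is an intermediate node of a branch, another branch and the final long path contain a long side at c.
- Otherwise Π passes through the whole theta or twist.

By Lemma 5, fewer than K gadgets are selected. So each branch of the recursion has boundedly many gadget steps. Each such step makes at most β calls, and the number of branches is bounded too.

Next, let z be copied by a hub of an end network. It has bounded distance from the set consisting of the goal, the trunks and the fresh spines. Take a shortest path R to z from this set, starting at q. From the family defining X_z, discard the boundedly many paths that meet R after their first node. If q is inner, also discard those that meet its trunk after their first node.

Apply the selection argument to the rest. Reach q through spines and suitable crossings, and then follow R. The selected paths are disjoint sides at the end z of this path. Lemma 5 bounds their number, and hence |X_z|. Since i is bounded, the end network has boundedly many hubs.

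Each branch has at most |G| block steps. Every search and every set of copies involves only subgraphs of bounded size, so the time is polynomial. □

Consider one block network. Replace the arcs to marked nodes by arcs to terminals with fixed values, and make u′ a terminal with value b. Let φ(x,b) be the value of u. Call x *closed* if φ(x,0) = φ(x,1), and *open* otherwise.

**Lemma 10** The following can be computed in polynomial time:

(a) a plain list of bounded width for φ(x,0);

(b) a DNF of bounded width for the set of closed settings;

(c) a polynomial p of bounded degree such that φ(x,b) = b ⊕ p(x) for every open x. In strict mode, p is constant.

**Proof:** We may give every arc its own switch, and identify copies afterwards.

(a) Apply Lemma 3 to the trunk nodes other than u′. Suppose an odd path from one of them, avoiding the rest of the trunk, ends at a wide non-terminal copy. With a crossing through its start and the tail, it gives a fork in G, by Lemma 7(b). There is no such fork, so Lemma 4 makes every f_{z,η} a DNF of bounded width.

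For (b) and (c), call an arc *loose* if it leaves a wide node and lies on no crossing. Each node has boundedly many outgoing arcs that are not loose. We claim:

(∗) If x is open and x⁻ is obtained by switching off loose arcs, then φ(x⁻,b) = φ(x,b) for both b.

Suppose this fails for some b. Take full certificates for the two settings, and their difference path Q from u. It ends at a wide node a that has value 1 under x, and whose support arc e is loose.

Since x is open, its support arcs contain a path from u to u′. Otherwise one certificate would serve for both values of b. Let c be the last node of this path on Q, and let E be the remaining part.

If c has value 1 under x, it has only one support arc. Since E leaves Q, we must have c = a, and E starts with e. Then Q followed by E is a crossing containing e, a contradiction.

So c has value 0 while a has value 1, and the part of Q from c to a is odd. Together with the prefix of Q, the path E and the tail, it gives a fork in G. These parts are disjoint as required, by Lemma 7(b) and because core nodes have only one copy. This contradiction proves (∗).

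(c) Let p(x) be φ(x⁻,0), with all loose arcs off. The reachable part of the network then has bounded depth and bounded out-degree. So p depends on boundedly many switches, and (∗) gives the required equation. In strict mode, take the difference path between b = 0 and b = 1 for an open x. It is a crossing, so by Lemma 6(c) we may take p to be the common parity of the crossings.

(b) Let x be closed. Keep the loose arcs that support nodes of value 1 in a full certificate for b = 0 or in one for b = 1. There are at most two per node. Switch off all other loose arcs. Both certificates remain valid, so the resulting setting is closed.

Only boundedly many nodes are reachable from u through kept arcs and arcs that are not loose. Let T be the conjunction fixing these two kinds of arcs out of these nodes as in x. Any setting satisfying T becomes closed when its other loose arcs are switched off. By (∗), it was already closed.

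All terms of this form can be enumerated, and tested by evaluating the bounded subnetwork. □

**Theorem 1** For every k there are a number w and a polynomial-time algorithm that converts any shape G that is not k-universal into a list of width w for F_G. The list can be made plain if, in addition, G is definite or the parity of k options is not a projection of G.

**Proof:** Build U, using strict mode for the second claim. By Lemmas 3, 8 and 9, it suffices to find a list of bounded width for each hub z and each assignment η to the hubs.

If z belongs to an end network, its paths up to the next hubs have bounded length. By the maximality in the definition of X_z, none is an odd path to a wide non-terminal copy. Lemma 4 applies.

Otherwise z starts a series of block networks with functions φ₁, …, φ_r. The last exit is a hub, with a value b given by η. Let p₁, …, p_r come from Lemma 10(c). If block i is the first closed one, then

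f_{z,η}(x) = φᵢ(x,0) ⊕ p₁(x) ⊕ … ⊕ pᵢ₋₁(x).

Go through i = 1, …, r in order. For each term T of the i-th DNF, go through the pairs (T′,c) of the i-th plain list, and output

(T ∧ T′, c ⊕ p₁ ⊕ … ⊕ pᵢ₋₁).

Finish with (true, b ⊕ p₁ ⊕ … ⊕ p_r). Adding polynomials does not raise their degree, so the width is bounded. In strict mode all polynomials are constants. □

## 7 The Learnable Classes

For the lower bound we use the main assumption of Daniely and Vardi [9].

**Assumption** For every s > 1 there are k and P : {0,1}^k → {0,1} with the following property. Choose t ∈ {0,1}^N uniformly, and choose N^s independent random k-tuples I of distinct indices. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the bits P(t_I) from uniform bits with advantage above 1/3.

**Theorem 2** A class of shapes that is not universal is learnable. It has an on-line learner that takes polynomial time per example and makes at most (2N+1)^(2w) mistakes, where w depends only on the class. Under the Assumption, no universal class is learnable.

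**Proof:** By Theorem 1, each example becomes a list of width w in the options. For each conjunction T of at most w literals, keep a linear system S_T over GF(2), initially empty. Its unknowns stand for the non-constant multilinear monomials of degree at most w. Call T *live* while S_T is solvable.

Given an example, take its first pair (T,p) with T live. Predict the value of p at a solution of S_T. After a mistake, add to S_T the equation stating that p equals the correct label.

We claim that, if the target satisfies T, its monomials always solve S_T. By induction, every true conjunction is live. So if a true T is the first live one, it is also the first true one, and the added equation holds for the target. In particular the empty conjunction stays live.

Each mistake raises the rank of some system or makes it unsolvable. There are at most (2N+1)^w systems, each changed at most (N+1)^w times. The conversion of [16] gives a PAC learner.

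Conversely, suppose a universal class has a learner. For ε = δ = 1/10 and shapes of size at most N, it uses at most N^c examples, for some constant c. Apply the Assumption with s = c+2, and fix a k-universal shape in the class. Each tuple I gives a labelling of this shape with projection P(t_I).

Train on N^c tuples and test on N further ones. For pseudorandom labels, the test error is below 1/4 with probability at least 9/10 − o(1). For uniform labels this has probability o(1). This contradicts the Assumption. □

A *statistical query* [15] returns the probability of a property of classified examples, up to a given tolerance. Learnability in this model requires polynomial time and inverse-polynomial tolerance. It implies learnability under random classification noise [15].

**Theorem 3** A class of shapes is learnable from statistical queries if and only if, for some k, the parity of k options is a projection of none of its members. For a class of definite shapes, this holds if and only if the class is not universal.

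**Proof:** If such a k exists, Theorem 1 gives plain lists. Start with all conjunctions live, and predict by the first live one. Put θ = ε/(2(2N+1)^w). For each live T, estimate with tolerance θ the probability that T comes first and predicts wrongly. If some estimate exceeds θ, remove that T and repeat.

As above, a conjunction true of the target has error probability zero and is never removed. When no estimate exceeds θ, the total error is at most ε.

Otherwise fix any k and a shape with the corresponding parity projection. Label it with k independent uniform indices. Two targets at Hamming distance γN then have correlation (1−2γ)^k. Let d = ⌊N^(k/9)⌋. For large N, Hoeffding's inequality gives d targets with |1−2γ| ≤ N^(−1/3) for every pair. Their correlations are at most 1/d³ in absolute value.

By [3], learning such a family to error 1/4 requires at least d^(1/3)/2 queries, or tolerance below d^(−1/3). Since k is arbitrary, no polynomial bound suffices.

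Finally, a definite class that is not universal has plain lists of some width w. These cannot compute the parity of w+1 options, since the first satisfiable conjunction would fix its value. A universal class has every parity as a projection. □

Example 3 of section 3 is therefore learnable, but not from statistical queries. No class of definite shapes that is not universal behaves in this way.

## 8 Discussion and Conclusion

Two points about these results need comment.

*Cost and output.* By cycling through a finite sample, the learner of Theorem 2 finds a predictor correct on all examples whenever the hypothesis space contains a correct program. The time is polynomial in the number of examples, although our bound on the exponent w is very large.

The predictor need not belong to the hypothesis space. This cannot be avoided unless P = NP. Already for a goal with three unit clauses, positive examples are arbitrary 3-SAT constraints on the options.

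*Scope.* The classification concerns restrictions on shapes, with all labellings allowed. Its positive half therefore applies to every hypothesis space whose ground examples have these shapes. Its negative half may use optional literals, so it need not apply to a particular space that restricts the labellings. Negated options are inessential, since each can be replaced by a second option. Programs with loops through negation are not covered.

Within this scope, both questions raised by [2] have an answer. Simple examples are those whose shapes fail to express some Boolean function, and they may be arbitrarily deep and contain loops. Negation can make very shallow examples universal. In classes that are not universal, it adds one operation to the decision lists that suffice for definite programs, namely summation modulo 2, and linear algebra learns it.
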